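\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cR}{\mathfrak{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\var}{{\rm Var}}
\def\e{\epsilon}
\def\vv{\vartheta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf The Worst-Case Optimism of Bayesian Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.} Bayesian Distributionally Robust Optimization (Bayesian-DRO) minimizes the posterior mean of worst-case costs over Kullback-Leibler (KL) balls of radius $\e$. For a regular model with a compact parameter set, its objective is asymptotically an upper bound on the true cost once $\e$ reaches the KL misspecification level $\Delta>0$ of the model. We determine what remains of this guarantee without compactness, for arbitrary families of costs with values in $[0,1]$. Consider the long-run frequency of sample sizes at which the objective underestimates a true cost by more than $\delta$. We prove that its supremum over all problems of level at most $\Delta$ is exactly $\min\{1,\Delta/L\}$, where $L=-\ln(1-\delta)$, provided that $\e\ge\ln 2-1/2$ or that $\e$ exceeds a universal multiple of $L$. Beyond that point, enlarging the ambiguity sets does not improve the worst case. For every $\e\ge0$ and $\delta\le1/2$, the supremum is within universal factors of $\min\{1,\Delta/\delta+\Delta/(\e+\delta^2)\}$. The upper bounds come from finite-sample inequalities that do not require posterior consistency. The matching examples depend on $\e$ and use a rich family of costs, but they have a scalar parameter, a unique KL minimizer, and a bounded log-likelihood that is continuous in the parameter.

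\section{Introduction}

We are concerned with the stochastic program
\begin{equation}\label{true}
\min_{x\in\X}\bbe_{Q_*}[G(x,\xi)],
\end{equation}
in which the distribution $Q_*$, with density $q_*$ on $\Xi\subset\bbr^d$, is seen only through an i.i.d.\ sample $\xi_1,\dots,\xi_N$. Shapiro, Zhou and Lin \cite{SZL} proposed to fit a family $P_\theta$, $\theta\in\Theta$, by Bayes' rule, and to guard against errors in this family by solving
\begin{equation}\label{bdro}
\min_{x\in\X}\int_\Theta\ \sup_{Q:\,\KL(Q\|P_\theta)\le\e}\bbe_Q[G(x,\xi)]\ \pi_N(d\theta).
\end{equation}
Here $\pi_N$ is the posterior distribution and $\KL$ is the Kullback-Leibler (KL) divergence. This is the Bayesian Distributionally Robust Optimization (Bayesian-DRO) problem.

The argument in \cite{SZL} for using KL balls is that the posterior concentrates where $\KL(Q_*\|P_\theta)$ attains its minimum $\Delta$. If $\e\ge\Delta$, the limiting balls contain $Q_*$, so that in the limit the objective of \eqref{bdro} does not underestimate the true cost. Protection against such underestimation is a central purpose of DRO (e.g., \cite{VEK}). The concentration theorem of \cite{SZL} assumes that $\Theta$ is compact and convex and that the prior density is bounded above and below. It is remarked there, after Assumption 3.1, that these conditions are needed only to make the convergence uniform. We ask what \eqref{bdro} guarantees when they are removed.

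It is known that misspecified posteriors can be inconsistent. The positive results use compactness-type, entropy or testing conditions (e.g., \cite{Berk,KV}), and counterexamples are given in \cite{GL,GvO}. The work closest to ours is that of Gr\"unwald and Langford \cite{GL}, who bound the worst-case error of a misspecified Bayes classifier from both sides, within a factor of two. What holds for every prior is Barron's bound \cite{Barron}: averaged over sample sizes, the KL divergence from $Q_*$ to the posterior \emph{predictive} distribution is asymptotically at most $\Delta$. This bound directly controls DRO with a ball around the predictive distribution, as proposed by Dellaporta, O'Hara and Damoulas \cite{DOD}. The balls in \eqref{bdro}, however, surround the individual $P_\theta$, all of which may be far from $Q_*$ while their mixture is close to it. Among recent studies of such nested objectives, Gotoh, Kim and Lim \cite{GKL} expand them for small radii, and Van Oosten and Wang \cite{VW} obtain asymptotic protection against underestimation in a setting with a unique KL minimizer. We are not aware of earlier work that quantifies the protection given by \eqref{bdro} when the posterior is inconsistent.

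In this paper we compute that protection for costs in $[0,1]$. Let $F(\Delta,\e,\delta)$ be the worst-case long-run frequency of sample sizes at which the objective of \eqref{bdro} underestimates the true cost of some decision by more than $\delta$. The worst case is over all models of misspecification level at most $\Delta$ and all families of costs; see \eqref{level} and \eqref{freq}. We prove that for $\Delta>0$ and $\delta\in(0,1)$,
\begin{equation}\label{main1}
F(\Delta,\e,\delta)=\min\Big\{1,\frac{\Delta}{-\ln(1-\delta)}\Big\}
\quad\text{if}\quad \e\ge\min\big\{\ln2-\tfrac12,\ -C\ln(1-\delta)\big\},
\end{equation}
where $C$ is a universal constant. For all $\e\ge0$ and $\delta\le1/2$ we prove that, up to universal factors,
\begin{equation}\label{main2}
F(\Delta,\e,\delta)\asymp\min\Big\{1,\ \frac\Delta\delta+\frac{\Delta}{\e+\delta^2}\Big\}.
\end{equation}

Thus robustification helps even when the posterior is inconsistent. As $\e$ grows from $\delta^2$ to $\delta$, the frequency bound improves from the risk-neutral order $\Delta/\delta^2$ to $\Delta/\delta$. Then the improvement stops. For every finite radius and every $\delta<1-e^{-\Delta}$, there is a problem of level $\Delta$ whose optimal value is underestimated by more than $\delta$, with probability close to one, at every large sample size. In contrast, the failure frequency of the predictive ball is at most $\Delta/\e$, which tends to zero as the radius grows.

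The upper bounds rest on the following observation. An optimistic posterior may predict the next observation well, but it must predict badly over a block of observations of suitably chosen random length. For $\e\ge\ln2-1/2$, blocks of length one or two give the exact constant. For the lower bounds we borrow from \cite{GL} the idea of placing a polynomially decaying prior on many bad models, each tied to its own feature. Showing that the bad models win is not enough for \eqref{main1}. We compute how much of their posterior mass a single decision can exploit.

Section \ref{sec-form} defines the quantities of interest and records two properties of KL balls. Section \ref{sec-an} proves the upper bounds. Section \ref{sec-ex} constructs the examples and deduces \eqref{main1} and \eqref{main2}. Section \ref{sec-con} lists questions that remain open.

\section{Optimism of Bayesian-DRO}\label{sec-form}

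An \emph{instance} consists of a true density $q_*$, a jointly measurable family of positive densities $f(\xi|\theta)$ defining $P_\theta$, a prior distribution $\pi_0$ on $\Theta$, and measurable costs $G_x=G(x,\cdot):\Xi\to[0,1]$, $x\in\X$. Its \emph{misspecification level} is
\begin{equation}\label{level}
\inf\big\{t\ge0:\ \pi_0\{\theta:\KL(Q_*\|P_\theta)\le t\}>0\big\}.
\end{equation}
This equals $\inf_\theta\KL(Q_*\|P_\theta)$ when the divergence is continuous in $\theta$ and the prior has full support. We write $\Prob$ and $\bbe_*$ for probability and expectation when $\xi_1,\xi_2,\dots$ are i.i.d.\ from $Q_*$.

For a distribution $P$ and a bounded measurable $Z$, let
\begin{equation}\label{dual}
\varrho_\e(Z|P):=\sup_{\KL(Q\|P)\le\e}\bbe_Q[Z]=\inf_{\lambda>0}\big\{\lambda\e+\lambda\ln\bbe_P[e^{Z/\lambda}]\big\}.
\end{equation}
The second equality is the standard duality formula (see \cite[Section 2.1.1]{SZL}). Restricting $\lambda$ to rational values shows that $\varrho_\e(Z|P_\theta)$ is measurable in $\theta$. The objective of \eqref{bdro} is $\cR_N(G_x)$, where $\cR_N(Z):=\int\varrho_\e(Z|P_\theta)\pi_N(d\theta)$. Define its \emph{optimism} by
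\[
O_N:=\sup_{x\in\X}\big\{\bbe_*[G_x]-\cR_N(G_x)\big\}.
\]
If $\vv^*$ and $\vv_N$ denote the optimal values (infima) of \eqref{true} and \eqref{bdro}, then $O_N\ge\vv^*-\vv_N$. The quantity we study is
\begin{equation}\label{freq}
F(\Delta,\e,\delta):=\sup\ \limsup_{n\to\infty}\frac1n\sum_{N=0}^{n-1}\Prob\{O_N>\delta\},
\end{equation}
where the supremum is over all instances of level at most $\Delta$. Outer probability is used if $O_N$ is not measurable. Throughout the paper, $\delta\in(0,1)$ and
\[
L:=-\ln(1-\delta),\qquad \e_0:=\ln2-\tfrac12\approx0.193,\qquad C:=10^6 .
\]
We have not tried to optimize $C$.

\begin{remark}\label{rem-compact}
Suppose that an instance of level $\Delta>0$ satisfies Assumption 3.1 of \cite{SZL}, which includes compactness of $\Theta$, and that $\e\ge\Delta$. By \cite[Lemma 3.1]{SZL}, for each $\eta>0$ the posterior mass of $\{\theta:\KL(Q_*\|P_\theta)\le\Delta+\eta\}$ tends to one with probability one (w.p.1). For such $\theta$ and $t=\eta/(\Delta+\eta)$, convexity shows that the ball around $P_\theta$ contains $(1-t)Q_*+tP_\theta$. Hence $\limsup_NO_N\le0$ w.p.1, and the frequency in \eqref{freq} is zero for this instance, however rich the family of costs.
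\end{remark}

\subsection{Two properties of the KL ambiguity set}

For a probability density $w$ on $(0,1)$, put $\Ent(w):=\int w\ln w=\int\phi(w)$, where $\phi(t):=t\ln t-t+1\ge0$. The next lemma uses the familiar quantile description of law invariant functionals (cf.\ \cite{Sh17}).

\begin{lemma}\label{lem-quant}
Let $Z:\Xi\to[0,1]$ be measurable and let $P$ be a distribution on $\Xi$.

{\rm (i)} If $h:[0,1]\to[0,1]$ is nondecreasing and absolutely continuous, with $h(0)=0$, $h(1)=1$ and $\Ent(h')\le\e$, then
$\varrho_\e(Z|P)\ge\int_0^1h(P\{Z>t\})\,dt$.

{\rm (ii)} If $\psi_1,\psi_2,\psi_3:[0,1]\to\bbr$ are nondecreasing, then
\[
\varrho_\e\Big(\sum_{i}\psi_i(Z)\,\Big|\,P\Big)\ge\sum_{i}\varrho_{\e/3}(\psi_i(Z)|P).
\]
\end{lemma}

\begin{proof}
Let $z(\cdot)$ be the quantile function of $Z$ under $P$. After enlarging the probability space we have $Z=z(U)$ with $U$ uniform on $(0,1)$. For every bounded measurable $\psi$,
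\begin{equation}\label{quant}
\varrho_\e(\psi(Z)|P)=\sup\Big\{\int_0^1\psi(z(u))w(u)\,du:\ \Ent(w)\le\e\Big\}.
\end{equation}
Indeed, from $w$ we pass to the density $dQ/dP=\bbe[w(U)|\xi]$, and from $Q$ we pass to $w(U)=\bbe[dQ/dP\,|\,U]$. Both operations preserve the expectation of $\psi(Z)$, and by Jensen's inequality neither increases the entropy. Taking $w(u)=h'(1-u)$ gives (i).

For (ii), let $w_1,w_2,w_3$ have entropy at most $\e/3$, and put $W(u):=\max_i\int_u^1w_i$. Then $w:=-W'$ is a probability density which at almost every point equals one of the $w_i$. Since $\phi\ge0$, we get $\Ent(w)\le\sum_i\Ent(w_i)\le\e$. Moreover $w$ stochastically dominates each $w_i$, so $\int\psi_i(z)w\ge\int\psi_i(z)w_i$. Sum over $i$ and apply \eqref{quant}.
\end{proof}

\section{Analysis}\label{sec-an}

Call a distribution $\pi$ on $\Theta$ \emph{$\delta$-optimistic} if some measurable $Z:\Xi\to[0,1]$ satisfies
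\begin{equation}\label{opt}
\bbe_*[Z]-\int\varrho_\e(Z|P_\theta)\,\pi(d\theta)>\delta .
\end{equation}
If $O_N>\delta$, then $\pi_N$ is $\delta$-optimistic. Since $\bbe_*[Z]=\int_0^1Q_*\{Z>t\}dt$, inequality \eqref{opt} implies that for each $h$ as in Lemma \ref{lem-quant}(i) there is a set $B=\{Z>t\}$, with $t\in(0,1)$, such that
\begin{equation}\label{levelset}
Q_*(B)-\int h(P_\theta(B))\,\pi(d\theta)>\delta .
\end{equation}

\subsection{Prediction over blocks of random length}

Let $M_\pi:=\int P_\theta^\infty\,\pi(d\theta)$ be the law that $\pi$ predicts for the sequence $\xi_1,\xi_2,\dots$, and let $\bbe_\pi$ be the corresponding expectation. For a bounded stopping time $\tau$, let $D_\tau(\pi)$ be the KL divergence from the law of $(\xi_1,\dots,\xi_\tau)$ under $Q_*^\infty$ to its law under $M_\pi$. For every bounded function $g\ge0$ of $(\xi_1,\dots,\xi_\tau)$, the Donsker-Varadhan inequality states that
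\begin{equation}\label{DV}
D_\tau(\pi)\ge\bbe_*[\ln g]-\ln\bbe_\pi[g].
\end{equation}
We say that $\pi$ is \emph{$r$-refutable within $K$ steps} if
\[
D_\tau(\pi)\ge r\,\bbe_*[\tau]\quad\text{for some stopping time }\tau\text{ with }1\le\tau\le K .
\]
The best ratio $D_\tau(\pi)/\bbe_*[\tau]$ is an index in the sense of Gittins \cite{Git}. The next lemma is proved by the covering argument that is customary for maximal inequalities.

\begin{lemma}\label{lem-count}
For $r>0$ and integers $n,K\ge1$,
\[
\sum_{N=0}^{n-1}\Prob\{\pi_N\text{ is $r$-refutable within $K$ steps}\}\le\frac{D_{n+K-1}(\pi_0)}{r}.
\]
\end{lemma}

\begin{proof}
Let $c_t:=\KL\big(Q_*\|\int P_\theta\,\pi_t(d\theta)\big)\ge0$. For a bounded stopping time $\tau$ of the sequence $\xi_{N+1},\xi_{N+2},\dots$, the chain rule gives
\begin{equation}\label{chain}
D_\tau(\pi_N)=\bbe_*\Big[\sum_{t=N}^{N+\tau-1}c_t\ \Big|\ \xi_1,\dots,\xi_N\Big].
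\end{equation}
Maximizing $D_\tau(\pi_N)-r\bbe_*[\tau]$ over $1\le\tau\le K$ is therefore a finite horizon optimal stopping problem. By backward induction, its value is measurable in $(\xi_1,\dots,\xi_N)$ and is attained by a rule $\tau_N$ that depends measurably on the data. Let $E_N$ be the event that this value is nonnegative. It is the event in the statement.

Go through $N=0,\dots,n-1$ in order. Whenever $E_N$ occurs and $N$ is not in an earlier block, open the block $\{N,\dots,N+\tau_N-1\}$. Let $I_N$ be the indicator that a block is opened at $N$. It is a function of $\xi_1,\dots,\xi_N$. The blocks are disjoint, lie in $\{0,\dots,n+K-2\}$, and cover every $N<n$ for which $E_N$ occurs. Hence, by \eqref{chain},
\[
r\sum_{N<n}\Prob(E_N)\le r\,\bbe_*\Big[\sum_{N<n}I_N\tau_N\Big]
\le\bbe_*\Big[\sum_{N<n}I_N\sum_{t=N}^{N+\tau_N-1}c_t\Big]
\le\bbe_*\Big[\sum_{t=0}^{n+K-2}c_t\Big].
\]
The last expression equals $D_{n+K-1}(\pi_0)$.
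\end{proof}

We will combine this with Barron's bound \cite{Barron}: for every $t\ge0$,
\begin{equation}\label{barron}
D_n(\pi_0)\le nt-\ln\pi_0\{\theta:\KL(Q_*\|P_\theta)\le t\}.
\end{equation}
It follows by restricting the mixture to the indicated set and applying Jensen's inequality.

\subsection{Ambiguity sets of radius at least $\e_0$}

\begin{lemma}\label{lem-large}
If $\e\ge\e_0$, then every $\delta$-optimistic $\pi$ is $L$-refutable within two steps.
\end{lemma}

\begin{proof}
Take $h(p)=1-(1-p)^2$, which corresponds to the larger of two independent costs. We have $\Ent(h')=\int_0^12u\ln(2u)\,du=\e_0$. Let $A$ be the complement of the set $B$ in \eqref{levelset}, and put
\[
a:=Q_*(A),\qquad\beta:=\int P_\theta(A)^2\,\pi(d\theta)=M_\pi\{\xi_1,\xi_2\in A\}.
\]
Then \eqref{levelset} reads $\beta-a>\delta$.

Let $\tau=2$ if $\xi_1\in A$ and $\tau=1$ otherwise, so that $\bbe_*[\tau]=1+a$. Let $g=a^2$ if $\xi_1,\xi_2\in A$, and $g=1+a+a^2$ otherwise. This is a function of $(\xi_1,\dots,\xi_\tau)$. For $a\in(0,1]$ we have $2\ln(1/a)\le1/a-a$ and $e^a\le1+a+a^2$. Therefore
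\[
\bbe_*[\ln g]=2a^2\ln a+(1-a^2)\ln(1+a+a^2)\ge-a(1-a^2)+(1-a^2)a=0 .
\]
If $a=0$, then $g=1$ w.p.1 and $\bbe_*[\ln g]=0$ as well. By Bernoulli's inequality,
\[
\bbe_\pi[g]=1-(1+a)(\beta-a)\le1-(1+a)\delta\le(1-\delta)^{1+a}.
\]
Now \eqref{DV} gives $D_\tau(\pi)\ge(1+a)L$.
\end{proof}

\subsection{Small ambiguity sets}

The same rate $L$ can be obtained with a radius proportional to $L$. This requires longer blocks and a separate treatment of the two tails of the cost.

\begin{lemma}\label{lem-small}
If $0<r\le L$ and $\e\ge Cr$, then every $\delta$-optimistic $\pi$ is $r$-refutable within $2+\lceil3/r\rceil$ steps.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-large} we may assume that $Cr<\e_0$, so $r<2\cdot10^{-7}$. Decreasing $\delta$ if necessary, we may also assume that $\delta=1-e^{-r}$. Then $\delta\le r\le1.01\,\delta$. Put $\alpha:=200r$.

Let $Z$ satisfy \eqref{opt}, and let $z_1\le z_2$ be its quantiles of orders $\alpha$ and $1-\alpha$ under $Q_*$. Write
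\[
Z=\min\{Z,z_1\}+\min\{(Z-z_1)^+,z_2-z_1\}+(Z-z_2)^+ .
\]
The three terms are nonnegative nondecreasing functions of $Z$. They are bounded by $z_1$, $z_2-z_1$ and $1-z_2$, and these bounds sum to one. By Lemma \ref{lem-quant}(ii) and positive homogeneity, one of the terms, divided by its (positive) bound, is a function $Y:\Xi\to[0,1]$ that satisfies \eqref{opt} with $\e/3$ in place of $\e$. We treat the three possibilities in turn.

\medskip\noindent
\emph{Lower tail: $Q_*\{Y<1\}\le\alpha$.}
Let $k:=\lfloor1/(404r)\rfloor$ and $h(p):=\min\{1,(1+1/k)p\}$. Then $\Ent(h')=\ln(1+1/k)\le808r\le\e/3$. Take $B$ from \eqref{levelset}, applied to $Y$, and let $A$ be its complement. We have $a:=Q_*(A)\le\alpha$. Let $\tau=k+1$ if $\xi_1\in A$ and $\tau=1$ otherwise. Let $E$ be the event that $\xi_1$ and at least one of $\xi_2,\dots,\xi_{k+1}$ lie in $A$. Then $\Prob(E)\le ka^2$. For $p=P_\theta(B)$, the inequality $(1-p)p^{k-1}\le1/k$ gives
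\[
1-P_\theta^\infty(E)=p+(1-p)p^k\le h(p).
\]
Hence $M_\pi(E)>a+\delta$ by \eqref{levelset}.

Let $g=a/(2a+2\delta)$ on $E$ and $g=1$ elsewhere. Then
\[
\bbe_\pi[g]\le1-\delta-a/2\le e^{-r-a/2}.
\]
Since $\ln t\le t/2$, we also have $\bbe_*[\ln g]\ge-ka(a+\delta)$; this is trivial when $a=0$. Finally $k(a+\delta+r)\le202kr\le1/2$, and so \eqref{DV} yields
\[
D_\tau(\pi)\ge r+a/2-ka(a+\delta)\ge r(1+ka)=r\,\bbe_*[\tau].
\]

\medskip\noindent
\emph{Upper tail: $Q_*\{Y>0\}\le\alpha$.}
Let $h(p):=\min\{200p,\ p+100\alpha,\ 1\}$. Then
\[
\Ent(h')=\tfrac{200}{199}\cdot100\alpha\ln200\le600\alpha\le\e/3 .
\]
Take $B$ from \eqref{levelset} and put $v:=Q_*(B)$. Then $\delta<v\le\alpha$ and $\int h(P_\theta(B))\pi(d\theta)<v$. Let $k:=\lceil1/v\rceil\le2/v$, and let $E$ be the event that at least one of $\xi_1,\dots,\xi_k$ lies in $B$. Then $\Prob(E)\ge1-1/e$. For $p=P_\theta(B)$,
\[
P_\theta^\infty(E)\le\min\{1,2p/v\}\le h(p)/(100v),
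\]
so $M_\pi(E)\le1/100$. Apply \eqref{DV} with $g=100$ on $E$ and $g=1$ elsewhere:
\[
D_k(\pi)\ge(1-1/e)\ln100-\ln2>2.2>2r/\delta\ge rk .
\]

\medskip\noindent
\emph{Central part: $Q_*\{Y=0\}\ge\alpha$ and $Q_*\{Y=1\}\ge\alpha$.}
Denote the mean and variance of $Y$ by $\mu,\sigma^2$ under $Q_*$, and by $\mu_\theta,\sigma_\theta^2$ under $P_\theta$. We have $100r=\alpha/2\le\sigma^2\le1/4$. Put $k:=\lceil1/\sigma^2\rceil\le5/(4\sigma^2)$, so that $kr\le1/80$. We suppose that $D_1(\pi)<r$ and $D_{2k}(\pi)<2kr$, and derive a contradiction.

First apply \eqref{DV} with $g=1+t(Y(\xi_1)-\mu)$, where $t=\sqrt r/\sigma\le1/10$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $r>-r+t\int(\mu-\mu_\theta)\pi(d\theta)$. That is,
\begin{equation}\label{bias}
\mu-\int\mu_\theta\,\pi(d\theta)<2\sigma\sqrt r .
\end{equation}

Next consider
\[
W:=\prod_{i=1}^k\Big(1-\tfrac12\big(Y(\xi_{2i-1})-Y(\xi_{2i})\big)^2\Big)\in[0,1].
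\]
By Pinsker's inequality,
\[
\int(1-\sigma_\theta^2)^k\pi(d\theta)=\bbe_\pi[W]\le\bbe_*[W]+\sqrt{kr}\le e^{-1}+80^{-1/2}<\tfrac12 .
\]
It follows that $\int\min\{1,k\sigma_\theta^2\}\pi(d\theta)\ge1/2$.

Now put $t_\theta:=\min\{1,5\sqrt r/\sigma_\theta\}$. The function $1+t_\theta(Y-\mu_\theta)$ is a probability density with respect to $P_\theta$, with KL divergence at most $t_\theta^2\sigma_\theta^2\le25r\le\e/3$. Using $5\sqrt{kr}\le1$, we obtain
\[
\varrho_{\e/3}(Y|P_\theta)-\mu_\theta\ge\min\{\sigma_\theta^2,5\sqrt r\,\sigma_\theta\}\ge5\sqrt{r/k}\,\min\{1,k\sigma_\theta^2\}.
\]
The $\pi$-mean of the right hand side is at least $\frac52\sqrt{r/k}\ge\sqrt5\,\sigma\sqrt r$. Together with \eqref{bias}, this gives $\int\varrho_{\e/3}(Y|P_\theta)\pi(d\theta)>\mu$, contrary to the choice of $Y$.

All the stopping times used above are bounded by $3/r$.
\end{proof}

For any $\e\ge0$, inequality \eqref{opt} implies $\bbe_*[Z]-\bbe_\pi[Z(\xi_1)]>\delta$. Hence $D_1(\pi)\ge2\delta^2$ by Pinsker's inequality, so every $\delta$-optimistic $\pi$ is $2\delta^2$-refutable within one step. Combining this with Lemmas \ref{lem-count}--\ref{lem-small} and \eqref{barron} proves the following.

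\begin{theorem}\label{th-upper}
Let $\e\ge0$ and $\delta\in(0,1)$. If $\e\ge\e_0$, put $r:=L$ and $K:=2$. Otherwise put $r:=\max\{2\delta^2,\min\{L,\e/C\}\}$ and $K:=2+\lceil3/r\rceil$. Then for every instance, every $n\ge1$ and every $t\ge0$,
\[
\sum_{N=0}^{n-1}\Prob\{O_N>\delta\}\le\frac{(n+K-1)t-\ln\pi_0\{\theta:\KL(Q_*\|P_\theta)\le t\}}{r}.
\]
In particular, $F(\Delta,\e,\delta)\le\Delta/r$.
\end{theorem}

\begin{remark}
The theorem is also informative for correctly specified models. Suppose that the prior gives mass $w>0$ to $\{\theta:P_\theta=Q_*\}$ and that $\e\ge\min\{\e_0,CL\}$. Taking $t=0$ shows that the expected total number of sample sizes with $O_N>\delta$ is at most $\delta^{-1}\ln(1/w)$. The classical one-step argument, which ignores the ambiguity sets, gives $(2\delta^2)^{-1}\ln(1/w)$.
\end{remark}

\section{Examples}\label{sec-ex}

All instances in this section have the following properties.

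\begin{assu}\label{reg}
{\rm (i)} $Q_*$ is uniform on $[0,1]$, and $\X$ is a closed subset of $\bbr$.
{\rm (ii)} $\Theta$ is a closed half-line, and the prior has a bounded positive density.
{\rm (iii)} $\ln f(\xi|\theta)$ is bounded, and is Lipschitz in $\theta$ uniformly in $\xi$.
{\rm (iv)} $\KL(Q_*\|P_\theta)$ has a unique minimizer $\theta^*$.
\end{assu}

Such instances satisfy parts (iii)--(vi) of Assumption 3.1 in \cite{SZL}. Only compactness of $\Theta$ and the positive lower bound on the prior density are missing.

\subsection{Construction of the model}

Fix an integer $b\ge2$ and $\kappa\in(0,1)$. For $j\ge1$, let $S_j$ be the set of $\xi\in[0,1]$ whose $j$th digit in base $b$ is zero. Under $Q_*$ these sets are independent and have probability $1/b$. Define
\[
f_j:=\kappa+(1-\kappa)\,b\,{\bf 1}_{S_j},\qquad\bar\Delta:=-\bbe_*\big[\ln\big((f_1+f_2)/2\big)\big].
\]
Each $f_j$ is a density with values in $[\kappa,b]$, and it gives probability at most $\kappa$ to the complement of $S_j$. By convexity and symmetry, the divergence from $q_*$ to any mixture of $f_j$ and $f_{j+1}$ is at least $\bar\Delta$.

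Let $0<\Delta<\bar\Delta$. The function $\theta\mapsto-\bbe_*[\ln(1-\theta+\theta f_1)]$ is continuous and strictly increasing on $[0,1]$, and it vanishes at zero. It therefore equals $\Delta$ at a unique $\theta^*\in(0,1)$. Put $\Theta:=[\theta^*,\infty)$ and
\[
f(\cdot|\theta):=1-\theta+\theta f_1\ \text{ for }\theta\in[\theta^*,1],\qquad f(\cdot|\theta):=f_j\ \text{ for }\theta\in[2j-1,2j],
\]
and interpolate linearly on the intervals $[2j,2j+1]$. We call $[2j-1,2j]$ the $j$th \emph{plateau}. Given summable weights $w_j>0$, let the prior density be proportional to $w_j$ on the $j$th plateau and to $e^{-\theta}$ off the plateaus. By the \emph{mass} of a subset of $\Theta$ we mean the integral over it of the likelihood times this unnormalized density. Thus the $j$th plateau has mass $w_j\ell_j$, where $\ell_j:=\prod_{i=1}^Nf_j(\xi_i)$.

Fix an integer $m\ge1$. Enumerate the $m$-element sets of positive integers as $\J_x$, $x\in\X:=\{1,2,\dots\}$, and let
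\[
G(x,\xi):=1\ \text{ if }\xi\notin\bigcup_{j\in\J_x}S_j,\qquad G(x,\xi):=0\ \text{ otherwise}.
\]
One may think of choosing $m$ suppliers and paying a penalty if none of them delivers. In truth each supplier delivers with probability $1/b$, while model $f_j$ regards supplier $j$ as more reliable than the others. Every decision has the same true cost $\vv^*=(1-1/b)^m$. The instance satisfies Assumption \ref{reg} and has level $\Delta$.

Our weights will be built from $j^{-s}$ with $s>1$. Put
\[
\zeta:=\bbe_*[f_1^{1/s}],\qquad R:=-s\ln\zeta,\qquad I:=\bbe_*\big[(f_1^{1/s}/\zeta)\ln(f_1^{1/s}/\zeta)\big]>0,
\]
and
\[
V_j:=\ell_j^{1/s}/\zeta^N,\qquad\Gamma_j:=j/V_j,\qquad U(T):=\sum_j\Gamma_j^{-s}\,{\bf 1}\{\Gamma_j>T\}.
\]
For each $N$ the variables $V_j$ are i.i.d.\ with mean one, and
\begin{equation}\label{scale}
j^{-s}\ell_j=e^{-NR}\,\Gamma_j^{-s}.
\end{equation}
The $\Gamma_j$ behave like the points of a Poisson process, as in the random energy model \cite{Der,Rue}. We need only the following elementary facts.

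\begin{lemma}\label{lem-points}
Fix $b,\kappa,s,\Delta$ as above, and let $N\to\infty$.

{\rm (i)} For $t>0$, the quantity $\nu_N(t):=\sum_j\Prob\{\Gamma_j\le t\}$ is at most $t$ and tends to $t$. Moreover, $\Prob\{\Gamma_j>t\text{ for all }j\}\to e^{-t}$.

{\rm (ii)} For $t>0$ and $0\le I'<I$, we have $\Prob\{\Gamma_j\le t\text{ for some }j\le e^{NI'}\}\to0$.

{\rm (iii)} For $T\ge1$, we have $\bbe_*[U(T)]\to T^{1-s}/(s-1)$ and $\limsup\var(U(T))\le1$.

{\rm (iv)} For $0<\Delta'<\Delta$, both $\sup_{\theta\le N^2}\prod_{i\le N}f(\xi_i|\theta)$ and the mass off the plateaus are $o(e^{-N\Delta'})$ in probability.
\end{lemma}

\begin{proof}
Let $\tilde\bbe$ denote expectation when the observations are i.i.d.\ with density $f_1^{1/s}/\zeta$. Under this law $N^{-1}\ln V_1\to I$ w.p.1. By bounded convergence, for $0\le I'<I$,
\begin{equation}\label{sizebias}
\bbe_*\big[\min\{e^{NI'},tV_1\}\big]=\tilde\bbe\big[\min\{e^{NI'}/V_1,t\}\big]\to0 .
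\end{equation}
Since $\Prob\{\Gamma_j\le t\}=\Prob\{tV_1\ge j\}$, the left hand side of \eqref{sizebias} bounds the expected number of $j\le e^{NI'}$ with $\Gamma_j\le t$. This proves (ii).

Similarly, $\nu_N(t)=\bbe_*\lfloor tV_1\rfloor\le t$. Both $t-\nu_N(t)$ and $\max_j\Prob\{\Gamma_j\le t\}$ are at most $\bbe_*[\min\{1,tV_1\}]$, which tends to zero by \eqref{sizebias}. Since the $\Gamma_j$ are independent, (i) follows.

For $u>1$, part (i) and dominated convergence give
\[
\sum_j\bbe_*\big[\Gamma_j^{-u}{\bf 1}\{\Gamma_j>T\}\big]=\int_T^\infty ut^{-u-1}\big(\nu_N(t)-\nu_N(T)\big)dt\to\frac{T^{1-u}}{u-1}.
\]
Taking $u=s$ and $u=2s$, and using independence, gives (iii).

For (iv), choose $\Delta''\in(\Delta',\Delta)$. The function $\ln f(\xi|\theta)$ is bounded, is uniformly Lipschitz in $\theta$, and has mean at most $-\Delta$. Apply Hoeffding's inequality at the $O(N^2)$ points of a grid of sufficiently small fixed mesh in $[\theta^*,N^2]$. With probability tending to one, the likelihood is at most $e^{-N\Delta''}$ on this whole interval. The mass off the plateaus is then at most $e^{-N\Delta''}+b^Ne^{-N^2}$.
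\end{proof}

\subsection{A lower bound that holds for every radius}

We first take $b$ large and $\kappa$ small. A decision can include about $\eta b$ suppliers while keeping its true cost above $1-\eta$. With $s=1+\Lambda/\ln b$, that many leading terms of the series $\sum_j\Gamma_j^{-s}$ make up a fraction close to $1-e^{-\Lambda}$ of the sum. On the other hand, the exponent $R$ in \eqref{scale} is close to $\Lambda$. These two facts produce the constant in \eqref{main1}.

\begin{theorem}\label{th-lower}
Let $\Delta>0$, $\e\ge0$ and $\delta\in(0,1)$.

{\rm (i)} If $L<\Delta$, then for every $\omega<1$ there is an instance of level $\Delta$, satisfying Assumption \ref{reg}, such that
$\Prob\{\vv^*-\vv_N>\delta\}\ge\omega$ for all large $N$. In this instance the posterior probability of every bounded set tends to zero in probability.

{\rm (ii)} For every $\omega<\min\{1,\Delta/L\}$ there is an instance of level $\Delta$, satisfying Assumption \ref{reg}, such that
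\[
\limsup_{n\to\infty}\frac1n\sum_{N=0}^{n-1}\Prob\{\vv^*-\vv_N>\delta\}\ge\omega .
\]
\end{theorem}

\begin{proof}
\emph{Choice of parameters.} Let $\Lambda>L$, to be specified below, and let $\eta>0$ be so small that $1-e^{-\Lambda}-5\eta>\delta$. Put
\[
s:=1+\Lambda/\ln b,\qquad T:=\eta^2b,\qquad m:=\lfloor\eta b\rfloor,\qquad H:=\{j:\Gamma_j\le T\}.
\]
As $b\to\infty$ we have $T^{1-s}\to e^{-\Lambda}$ and $1/(s-1)\to\infty$. The limits in Lemma \ref{lem-points}(iii) do not depend on $\kappa$. By Chebyshev's inequality we can therefore fix $b\ge3$, with $T\ge1$ and $m\ge1$, such that for every $\kappa$
\[
\liminf_{N\to\infty}\Prob\big\{U(1)\ge1,\ U(T)\le(e^{-\Lambda}+\eta)U(1)\big\}\ge1-\eta .
\]
By Lemma \ref{lem-points}(i) and Markov's inequality, $\Prob\{|H|>m\}\le T/(\eta b)=\eta$. Thus the event
\begin{equation}\label{good}
|H|\le m,\qquad U(1)\ge1,\qquad U(T)\le(e^{-\Lambda}+\eta)U(1)
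\end{equation}
has probability at least $1-2\eta-o(1)$.

With $b$ fixed, let $\kappa\downarrow0$. Then $\zeta\to b^{1/s-1}$ and $f_1^{1/s}/\zeta\to b{\bf 1}_{S_1}$. Consequently
\begin{equation}\label{limits}
R\to\Lambda,\qquad(s-1)I\to\Lambda,\qquad\bar\Delta\to\infty,\qquad\lambda:=1/\ln(1/\kappa)\to0 .
\end{equation}
We always take $\kappa$ so small that $\bar\Delta>\Delta$ and $\lambda(\e+\ln2)\le\eta$.

\medskip\noindent
\emph{A sufficient condition for optimism.} Suppose that for some number $u_N>0$:
\begin{itemize}
\item[(a)] the plateaus with $j\in H$ have total mass at least $u_N\big(U(1)-U(T)\big)$;
\item[(b)] the rest of $\Theta$ has mass at most $u_N\big(U(T)+\eta\big)$.
\end{itemize}
On the event \eqref{good}, the set in (b) then has posterior probability at most
\[
\frac{U(T)+\eta}{U(1)+\eta}\le e^{-\Lambda}+2\eta .
\]
Choose $x$ with $\J_x\supset H$. On the plateaus with $j\in H$ we have $\bbe_{P_\theta}[e^{G_x/\lambda}]\le1+\kappa e^{1/\lambda}=2$. For every other $\theta$ we have $\lambda\ln\bbe_{P_\theta}[e^{G_x/\lambda}]\le1$. By \eqref{dual},
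\begin{equation}\label{value}
\vv_N\le\cR_N(G_x)\le\lambda(\e+\ln2)+e^{-\Lambda}+2\eta\le e^{-\Lambda}+3\eta .
\end{equation}
Since $\vv^*\ge1-m/b\ge1-\eta$, it follows that $\vv^*-\vv_N>\delta$. It remains to choose weights for which (a) and (b) hold.

\medskip\noindent
\emph{Proof of {\rm (i)}.} Take $\Lambda\in(L,\Delta)$, take $\eta$ with $1-3\eta\ge\omega$, and take $\kappa$ so small that $R<\Delta$. Let $w_j:=j^{-s}$ and $u_N:=e^{-NR}$. By \eqref{scale} and Lemma \ref{lem-points}(iv), conditions (a) and (b) hold with probability tending to one. This proves the first assertion.

By Lemma \ref{lem-points}(iv), a bounded set has mass $o(u_N)$ in probability. The total mass is at least $u_N(\min_j\Gamma_j)^{-s}$, and $\min_j\Gamma_j$ is bounded in probability by Lemma \ref{lem-points}(i). This proves the second assertion.

\medskip\noindent
\emph{Proof of {\rm (ii)}.} We may assume that $\omega>0$. Choose $\Lambda>L$ and numbers $\omega_1,\omega_2,\Delta'$ such that
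\[
\omega<\omega_1<\omega_2<1,\qquad\Lambda\omega_2<\Delta'<\min\{\Delta,\Lambda\}.
\]
Take $\eta$ so small that $(1-3\eta)\omega_1\ge\omega$. By \eqref{limits}, for small $\kappa$ we have $R>\Delta'$ and
\[
\gamma:=\Delta'-R+(s-1)I(1-\omega_2)>0 .
\]
Put $n_k:=k!$ and $A_k:=e^{(R-\Delta')n_k}$. Put $J_1:=1$ and $J_k:=\lceil e^{I(1-\omega_2)n_k}\rceil$ for $k\ge2$. Define
\[
w_j:=A_k\,j^{-s}\quad\text{for }J_k\le j<J_{k+1}.
\]
These weights are summable, because for $k\ge2$
\begin{equation}\label{tailw}
\sum_{J_k\le j<J_{k+1}}w_j\le\frac{s}{s-1}A_kJ_k^{1-s}\le\frac{s}{s-1}e^{-\gamma n_k}.
\end{equation}

Let $k\to\infty$ and $(1-\omega_1)n_k\le N\le n_k$. All the following estimates are uniform in such $N$. Put $u_N:=A_ke^{-NR}$, and note that $u_N\ge e^{-N\Delta'}$. Since $\omega_2>\omega_1$, Lemma \ref{lem-points}(ii) shows that, with probability tending to one, $H$ contains no $j<J_k$. For large $k$ it contains no $j\ge J_{k+1}$ either, since $V_j\le(b/\zeta)^{n_k}$ and $n_{k+1}/n_k\to\infty$. When both statements hold, (a) follows from \eqref{scale}.

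For (b) there are three contributions. The plateaus with $j<J_{k+1}$ and $j\notin H$ have mass at most $u_NU(T)$, because the sequence $A_k$ is increasing. The plateaus with $j\ge J_{k+1}$ have expected mass $O(e^{-\gamma n_{k+1}})=o(u_N)$, by \eqref{tailw} and $\bbe_*[\ell_j]=1$. The mass off the plateaus is $o(u_N)$ in probability by Lemma \ref{lem-points}(iv). Hence (b) also holds with probability tending to one.

Thus, for large $k$, we have $\Prob\{\vv^*-\vv_N>\delta\}\ge1-3\eta$ for all $N\in[(1-\omega_1)n_k,n_k]$. Averaging over $N<n_k$ gives (ii).
\end{proof}

Part (i) shows in particular that, under misspecification, posterior convergence does not survive the removal of conditions (i)--(ii) from Assumption 3.1 of \cite{SZL}.

\begin{remark}[Decisions]
The error can affect the decision as well as the reported value. Add one decision with constant cost $e^{-\Lambda}+4\eta$. When \eqref{value} holds, this decision is suboptimal for \eqref{bdro} by at least $\eta$. Yet the true cost of every other decision exceeds its cost by more than $\delta$.
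\end{remark}

\begin{remark}[Compact problems]
Let $N_0$ be such that the conclusion of (i) holds for $N\ge N_0$, and let $n\ge N_0$ be arbitrary. Truncate $\Theta$ to $[\theta^*,2J]$ and keep the first $J$ decisions. As $J\to\infty$, the truncated posterior converges to $\pi_N$ in total variation, and the truncated optimal value converges to $\vv_N$. Allowing convex combinations of the $J$ costs leaves $\vv^*$ unchanged and cannot increase the Bayesian-DRO value. So for any $\omega'<\omega$ we obtain a problem on a simplex, with cost linear in $x$, which satisfies all of Assumption 3.1 of \cite{SZL} and has $\Prob\{\vv^*-\vv_N>\delta\}\ge\omega'$ for all $N_0\le N\le n$. The convergence in Remark \ref{rem-compact} can therefore be delayed arbitrarily without changing the bounds on $\ln f$ or decreasing the prior mass near $\theta^*$.
\end{remark}

\subsection{A lower bound for small radii}

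When $\e$ is much smaller than $\delta$, a higher frequency is obtained from models that are close to $Q_*$.

\begin{theorem}\label{th-weak}
Let $\Delta>0$, $\e\ge0$, $\delta>0$ and $\delta+\sqrt\e\le1/6$. There is an instance of level at most $\Delta$, satisfying Assumption \ref{reg}, such that for all large $N$
\[
\Prob\{\vv^*-\vv_N>\delta\}\ge10^{-4}\min\Big\{1,\frac{\Delta}{\e+\delta^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $y:=3(\delta+\sqrt\e)\le1/2$, and take $b=2$, $\kappa=1-y$ and $m=1$. Then $f_j$ takes the values $1\pm y$, and $\bar\Delta=-\frac14\ln(1-y^2)>y^2/4$. Carry out the construction at level $\tilde\Delta:=\min\{\Delta,y^2/4\}$, with
\[
s:=1+\tilde\Delta/(2y^2),\qquad w_j:=j^{-s}.
\]
Jensen's inequality under the density $f_1$ gives
\[
\zeta=\bbe_*\big[f_1\cdot f_1^{1/s-1}\big]\ge\exp\big\{-(1-1/s)\,\bbe_*[f_1\ln f_1]\big\}.
\]
Since $\bbe_*[f_1\ln f_1]\le y^2$, we get $R\le(s-1)y^2<\tilde\Delta$. By Lemma \ref{lem-points}(iv), the mass off the plateaus is $o(e^{-NR})$ in probability.

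Let $t:=(s-1)/20<1$. Let $E_j$ be the event that $\Gamma_j\le t$, that $\Gamma_i>1$ for all $i\ne j$, and that $\sum_{i\ne j}\Gamma_i^{-s}\le5/(s-1)$. These events are disjoint. By independence, Lemma \ref{lem-points}(i),(iii) and Markov's inequality,
\[
\sum_j\Prob(E_j)\ge\nu_N(t)\,\Prob\Big\{\Gamma_i>1\text{ for all }i,\ U(1)\le\frac5{s-1}\Big\}\ge t\big(e^{-1}-\tfrac15\big)-o(1).
\]
On $E_j$ we have $\Gamma_j^{-s}\ge20/(s-1)$. By \eqref{scale} it follows that for large $N$, with probability at least $t/7$, some plateau $j$ has posterior probability at least $3/4$.

Take the decision with $\J_x=\{j\}$. Its mean cost is $(1-y)/2$ under $f_j$, and at most $1/2$ under every $P_\theta$. By Pinsker's inequality, the worst case over a ball adds at most $\sqrt{\e/2}$. Hence
\[
\vv_N\le\tfrac12-\tfrac38y+\sqrt{\e/2}<\tfrac12-\delta=\vv^*-\delta .
\]
Finally $y^2\le18(\e+\delta^2)$, so
\[
\frac t7=\frac{\tilde\Delta}{280y^2}\ge\min\Big\{\frac1{1120},\frac{\Delta}{5040(\e+\delta^2)}\Big\}. \qedhere
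\]
\end{proof}

\subsection{Determination of the worst-case frequency}

\begin{theorem}\label{th-main}
Let $\Delta>0$, $\e\ge0$ and $\delta\in(0,1)$.

{\rm (i)} If $\e\ge\min\{\e_0,CL\}$, then $F(\Delta,\e,\delta)=\min\{1,\Delta/L\}$.

{\rm (ii)} If $\delta\le1/2$, then the ratio of $F(\Delta,\e,\delta)$ to $\min\{1,\Delta/\delta+\Delta/(\e+\delta^2)\}$ lies between two positive universal constants.

Both statements remain true if, in \eqref{freq}, the instances are required to satisfy Assumption \ref{reg} and $O_N$ is replaced by $\vv^*-\vv_N$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{th-upper} and \ref{th-lower}(ii), since $O_N\ge\vv^*-\vv_N$.

For (ii), note that $\delta\le L\le2\delta$. The rate in Theorem \ref{th-upper} satisfies $r\ge\min\{\delta,(\e+\delta^2)/(2C)\}$, which gives the upper bound. Theorem \ref{th-lower}(ii) gives $F\ge\min\{1,\Delta/(2\delta)\}$ for every $\e$. If $\delta+\sqrt\e\le1/6$, Theorem \ref{th-weak} supplies the other term. Otherwise $\e+\delta^2>1/72$, so the other term is at most $36\Delta/\delta$.
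\end{proof}

\begin{remark}[Variants of the formulation]
A variant in \cite[Section 2.1.3]{SZL} uses one multiplier $\lambda$ in \eqref{dual} for all $\theta$. Its objective is at least $\cR_N$, and \eqref{value} was proved with a single multiplier. Hence Theorem \ref{th-main}(i) holds for this variant too. For the same reason, Theorem \ref{th-lower} applies to radii that depend on $\theta$ and on the data, provided that their posterior mean is at most $\e$. It does not apply to the oracle radius $\KL(Q_*\|P_\theta)$ considered in \cite[Section 3.3]{SZL}, whose balls always contain $Q_*$.
\end{remark}

\begin{remark}[Comparison with the predictive ball]
The KL ball of radius $\e>0$ around the predictive distribution \cite{DOD} misses $Q_*$ only when $c_N>\e$, in the notation of Lemma \ref{lem-count}. By \eqref{barron} and Markov's inequality, this has long-run frequency at most $\Delta/\e$. For example, with $\e=100\Delta$ that method underestimates a cost with frequency at most $0.01$ in every instance of level $\Delta$. By Theorem \ref{th-lower}(i), in some such instance Bayesian-DRO with the same radius underestimates the optimal value with probability at least $0.99$ at every large sample size.
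\end{remark}

\section{Conclusions and Future Work}\label{sec-con}

For costs in $[0,1]$, we have determined the protection that Bayesian-DRO guarantees when only the misspecification level $\Delta$ is known. The worst-case frequency of underestimation by more than $\delta$ decreases with the radius until it reaches $\min\{1,\Delta/L\}$. It has exactly this value for all $\e\ge\min\{\e_0,CL\}$. The asymptotic upper bound property available for compact models therefore cannot be recovered by any finite radius chosen from $\Delta$ alone.

Several questions remain. Below the threshold $\min\{\e_0,CL\}$ we have determined $F$ only up to constant factors, and only for $\delta\le1/2$. In particular, we do not know the smallest radius at which $F$ reaches its final value. Our examples use a family of costs so rich that the sample average approximation is inconsistent for it too, and we make no claim of failure for a fixed simple problem such as the newsvendor. Sharp finite-sample bounds that combine the prior mass with the complexity of the costs would be of interest, as would an extension to unbounded costs.

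\end{document}
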